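\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\av}[1]{\langle#1\rangle}
\newcommand{\one}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathcal E}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Perpetual Milling in Directional and Classical Vicsek Flocking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper proves that reciprocal alignment alone can keep noise-free Vicsek agents in the plane rotating forever, on open sets of initial states. We first consider the directional bounded-confidence model with infinite interaction range. For every population $n\ge3$, relaxation constant $\lambda\in(0,1]$, radial threshold, and tangential threshold below $\sqrt7/2$, an open set of initial states forms an expanding, rotating ring. Its radius after $k$ updates is asymptotic to $\sqrt{(2/\lambda-1)k}$ step lengths, and no heading converges. We then consider any finite range above an explicit multiple of the step length. For a suitable population and arbitrary confidence thresholds, we construct a bounded mill driven by periodic switching of the neighbor graph. For the directional rule we prove that this mill exists. For scalar tied confidence and for the classical Vicsek rule we prove that it is also stable. A closed-form example gives a stable mill of twelve classical Vicsek agents.
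\end{abstract}

\section{Introduction}
\IEEEPARstart{W}{hether} local alignment brings a swarm to steady motion is a basic question about the Vicsek model~\cite{vicsek}. The linear theory gives a positive answer. If agents average angles or velocities over an undirected neighbor graph, each agent's state converges however the graph switches, and recurrent connectivity yields consensus~\cite{jlm,lorenz,chazelle}. Vicsek agents, however, average unit vectors and then renormalize. The linear arguments no longer apply once the headings are spread around the whole circle.

Several obstructions to consensus are known in that regime. Liu and Guo~\cite{liuguo} gave specially arranged initial states whose neighbor graphs stay connected while the headings fail to synchronize. On prescribed graphs, the circle supports stable twisted equilibria, and directed or time-varying couplings can sustain motion~\cite{sarlette}. Attracting rotations have recently been constructed for prescribed directed weights~\cite{sidorenko}; see also~\cite{duteil} for graph-induced rotation of oscillators. These results do not decide whether a swarm that generates its own undirected graph can keep turning on an open set of initial states.

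Sustained collective rotation is called milling. Its stability has been analyzed for swarms held together by attraction~\cite{albi,kolon}. In alignment models it has been obtained by adding a restricted field of view~\cite{costanzo}, topological neighbors~\cite{topological}, or an internal body orientation~\cite{degond}, and the discussion in~\cite{degond} notes that earlier examples all relied on some additional process. Vortices seen in simulations of the standard model have been reported as transients~\cite{transient}.

Jond~\cite{jond} recently introduced a directional bounded-confidence Vicsek model, in which the radial and tangential parts of a heading difference are gated separately. That work proves flocking for small heading spread and exhibits a polarized state with constant headings. It proposes a search for non-local Lyapunov functionals that would describe the remaining trajectories in terms of multi-camp equilibria. The Cucker--Smale version of the model does have an exact energy law~\cite{jondcs}, which makes this program natural.

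In this paper, we show that such a description is impossible in general, and we identify two mechanisms that prevent it. The first is specific to directional gating. When the tangential channel is rejected, radial alignment resists separation and acts as a centripetal force, while normalization restores the speed. The second comes from the degree normalization. An edge that switches periodically gives its two endpoints different average weights, and this drives a net rotation of a twisted ring. The second mechanism is also present in the classical model.

The paper makes three contributions.
\begin{enumerate}
\item For the directional rule with infinite range, every balanced ring of at least three sufficiently separated camps is a stable expanding mill once its radius is large (Theorem~\ref{thm:expand}). The growth and rotation laws depend only on $\lambda$. For tangential thresholds below $\sqrt7/2$, such rings exist for every $n\ge3$.
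\item For every finite range above an explicit bound, and a suitable population, the directional, tied and unfiltered rules each have a bounded mill. For the last two rules it is stable (Theorem~\ref{thm:bounded}).
\item For the classical rule, twelve agents suffice at one explicit range. For all sufficiently large ranges, stable bounded mills also exist under the other standard order of updates (Proposition~\ref{prop:backward}).
\end{enumerate}
To our knowledge, these are the first proofs of stable milling for Vicsek dynamics with reciprocal metric alignment and no other interaction.

Some ingredients are borrowed. Balanced rings also occur in swarms with linear attraction~\cite{kolon}, and radial friction between self-propelled particles was simulated in~\cite{lobaskin}. Our switching construction is a form of flashing ratchet~\cite{reimann}. Chazelle~\cite{chazelle} observed that flocking graphs can alternate forever, and that time-dependent undirected networks can imitate directed ones.

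Section~\ref{sec:model} recalls the model. Section~\ref{sec:analysis} states and proves the results. Section~\ref{sec:numerical} evaluates the twelve-agent mill, and Section~\ref{sec:conclusion} discusses limitations.

\section{Directional Vicsek Model}\label{sec:model}
\subsection{State Space and Confidence Rules}
We identify the plane with $\C$ and measure length in units of the distance traveled in one step. Agent $j\in\{1,\dots,n\}$ has position $p_j$ and heading $u_j$, with $|u_j|=1$. For a pair of agents, put
\[
w_{jl}=u_l-u_j,\qquad e_{jl}=\frac{p_l-p_j}{|p_l-p_j|},\qquad \bar e_{jl}w_{jl}=w^r_{jl}+\ii w^t_{jl}.
\]
The real numbers $w^r_{jl}$ and $w^t_{jl}$ are the radial and tangential components in the line-of-sight frame. The filtered difference is
\[
B_{jl}w_{jl}=e_{jl}\bigl(a^r_{jl}w^r_{jl}+\ii a^t_{jl}w^t_{jl}\bigr).
\]
With the gate $h_\epsilon(s)=\max\{0,1-s^2/\epsilon^2\}^2$, we consider three rules from~\cite{jond}:
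\begin{enumerate}
\item \emph{Directional:} $a^r=h_{\epsilon_r}(|w^r|)$ and $a^t=h_{\epsilon_t}(|w^t|)$. Coincident agents use $a^r=a^t=h_{\min(\epsilon_r,\epsilon_t)}(|w|)$.
\item \emph{Tied:} $a^r=a^t=h_\epsilon(|w|)$.
\item \emph{Unfiltered:} $a^r=a^t=1$.
\end{enumerate}
All thresholds are positive. Each rule satisfies $Bw=w+O(|w|^3)$.

\subsection{Discrete-Time Dynamics}
Distinct agents are neighbors, written $j\sim l$, if $|p_l-p_j|\le R$. Let $d_j$ be the number of neighbors of $j$. For $0<\lambda\le1$, the noise-free dynamics are
\begin{equation}\label{eq:model}
y_j^k=u_j^k+\frac{\lambda}{1+d_j^k}\sum_{l\sim j}B_{jl}^kw_{jl}^k,\qquad
u_j^{k+1}=\frac{y_j^k}{|y_j^k|},\qquad p_j^{k+1}=p_j^k+u_j^{k+1}.
\end{equation}
The proposals $y_j^k$ are nonzero on all trajectories considered below. We call the unfiltered rule with $\lambda=1$ the \emph{classical} rule. In~\eqref{eq:model}, agents move along their new headings. Section~\ref{sec:backward} treats the alternative convention of~\cite{vicsek}.

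\section{Analysis}\label{sec:analysis}
We begin with an identity that separates the two mechanisms. We then treat infinite and finite range in turn.

\begin{proposition}[Turning Balance]\label{prop:balance}
If agent $j$ turns through the angle $t_j$ in one step, then
\[
\sum_j(1+d_j)|y_j|\sin t_j=\lambda\sum_{j<l,\ j\sim l}(a^r_{jl}-a^t_{jl})\,w^r_{jl}w^t_{jl}.
\]
In particular, under symmetric scalar gains no step turns all agents in the same direction.
\end{proposition}
\begin{proof}
We have $|y_j|\sin t_j=\Im(\bar u_jy_j)$. The two ends of an edge together contribute $-\lambda\Im(\bar w\,Bw)=\lambda(a^r-a^t)w^rw^t$ to the left side.
\end{proof}

Theorem~\ref{thm:expand} uses the torque on the right side. Theorem~\ref{thm:bounded} uses the time dependence of the weights on the left side.

\subsection{Stable Expanding Mills Under Complete Interaction}
For $z\in\C^n$ write $\av z=\frac1n\sum_jz_j$. Products and exponentials of vectors are taken componentwise.

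\begin{definition}[Admissible Pattern]
A vector $\omega\in\C^n$ with $|\omega_j|=1$ is \emph{admissible} if $\av\omega=0$, it takes at least three values, and any two distinct values are more than $\epsilon_t$ apart. Its level sets are called \emph{camps}.
\end{definition}

Every camp $c$ contains a fraction $m_c<1/2$ of the agents. Otherwise $\av\omega=0$ would force all remaining entries to be antipodal to that camp.

\begin{theorem}[Stable Expanding Mills]\label{thm:expand}
Consider the directional rule with $R=\infty$ and $0<\lambda\le1$. Let $\omega^\star$ be admissible and put $\beta=2/\lambda-1$. There are $\varepsilon_0,\nu,C>0$ with the following property. Suppose $0<\varepsilon\le\varepsilon_0$, $\rho_0\ge1/\varepsilon$, and
\[
|p_j^0-\rho_0\omega_j^\star|\le\varepsilon,\qquad |u_j^0-\ii\omega_j^\star|\le\varepsilon\qquad(1\le j\le n).
\]
Put $\rho_k=\sqrt{\rho_0^2+\beta k}$ and $\Phi_k=2(\rho_k-\rho_0)/\beta$. Then there are centers $o_k\in\C$ with $o_k/\rho_k\to0$, and admissible patterns $\omega^k$, such that:
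\begin{enumerate}
\item The swarm approaches a ring of radius $\rho_k$:
\[
|p_j^k-o_k-\rho_k\omega_j^k|+|u_j^k-\ii\omega_j^k|\le C\varepsilon(\rho_0/\rho_k)^\nu .
\]
\item The sequence $e^{-\ii\Phi_k}\omega^k$ stays within $C\varepsilon$ of $\omega^\star$ and converges to an admissible pattern.
\item At step $k$, every agent turns through the angle $(1+o(1))/\rho_k$.
\end{enumerate}
In particular, every heading makes infinitely many revolutions, and $\av{u^k}\to0$.
\end{theorem}

\begin{proof}
The proof has six steps. The ring grows by the relative amount $\beta/(2\rho^2)$ per update, and the main point is that every deformation is damped faster than this. Implied constants depend only on $\lambda,\epsilon_r,\epsilon_t,\omega^\star$.

\emph{Step 1: Coordinates.}
Let $\mathcal M$ be a compact neighborhood of the rotations of $\omega^\star$ among admissible patterns with the same camps. For $\omega\in\mathcal M$, decompose orthogonally
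\begin{equation}\label{eq:split}
\R^n=\R\one\oplus H\oplus G\oplus\bigoplus_cI_c .
\end{equation}
Here $H=\{\Re(a\omega):a\in\C\}$, which is two-dimensional because $\omega$ takes three values. The space $G$ consists of the camp-constant vectors orthogonal to $\one$ and $H$. The space $I_c$ consists of the vectors supported on camp $c$ with zero sum.

Define $J$ on $H$ by $J\Re(a\omega)=\Re(\ii a\omega)$. Then
\begin{equation}\label{eq:J}
J^2=-I,\qquad \ii h-Jh\in\C\bar\omega\quad(h\in H).
\end{equation}
Let $Qz=z-\bar\omega\av{\omega z}$. This projection annihilates $\bar\omega$, preserves $H+\ii H$, and is the identity on the other summands. The operator $Sh=\Re Qh$ on $H$ is symmetric, and $\av{h\,Sh}=\av{h^2}-|\av{\omega h}|^2$. Since $\omega$ is not a complex multiple of a real vector, the Cauchy--Schwarz inequality gives $0\prec S\preceq I$.

Let $Z\subset\C^n$ consist of the vectors whose imaginary part has zero mean on every camp. With $s=1/\rho$, we represent a state as
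\begin{equation}\label{eq:coord}
p=o\one+\rho\,\omega(1+z),\qquad u=U\omega e^{\ii\vartheta},\qquad U=U(s)=\frac s\lambda+\ii\sqrt{1-\frac{s^2}{\lambda^2}},
\end{equation}
where $\omega\in\mathcal M$, $z=x+\ii\xi\in Z$ and $\vartheta\in\R^n$. Thus $\xi$ has components only in the spaces $I_c$.

A small $\hat z\in\C^n$ can be brought into $Z$ by moving the center and the pattern. To do so, we solve
\begin{equation}\label{eq:recenter}
1+\hat z=\zeta\bar\omega+e^{\ii\chi}(1+z'),\qquad \zeta\in\C,\quad z'\in Z,
\end{equation}
with $\chi$ real, camp-constant and subject to $\av{\omega e^{\ii\chi}}=0$. Such $\chi$ form a manifold with tangent space $\R\one\oplus G$ at zero. Write $\hat z=\hat x+\ii\hat\xi$. By~\eqref{eq:J}, the linearization of~\eqref{eq:recenter} has the unique solution
\begin{equation}\label{eq:linrec}
(\chi,z')=(\hat\xi,\hat x)\ \text{on }\R\one\oplus G,\qquad z'=\hat x+J\hat\xi\ \text{on }H,\qquad z'=\hat z\ \text{on }I_c .
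\end{equation}
The inverse function theorem therefore solves~\eqref{eq:recenter} smoothly, uniformly on $\mathcal M$. The exact and linearized solutions both equal $(\zeta,\chi,z')=(0,0,\hat z)$ when $\hat z\in Z$. Hence they differ by $O(|\hat z|\operatorname{dist}(\hat z,Z))$.

\emph{Step 2: The Heading Update.}
Let $s$ and $\eta=|z|+|\vartheta|$ be small, and put
\[
\E=s^3+s^2\eta+\eta^2,\qquad v=\ii\vartheta-z,\qquad \sigma=\frac{\Re U}{U}=-\frac{\ii s}{\lambda}+O(s^2).
\]
For agents in different camps, $|w^t_{jl}|=|\omega_l-\omega_j|+O(s+\eta)>\epsilon_t$ and $w^r_{jl}=O(s+\eta)$. Hence $B_{jl}w_{jl}=e_{jl}w^r_{jl}+O(\E)$. For agents in the same camp, including coincident ones, $B_{jl}w_{jl}=w_{jl}+O(\E)$.

We have $u=U\omega(1+z)+U\omega v+O(\eta^2)$. The first term contributes $Us(p_l-p_j)$ to $w_{jl}$, and the radial projection of this vector is exactly $(\Re U)s(p_l-p_j)$. The radial projection of any $b\in\C$ is $\frac12(b+e_{jl}^2\bar b)$, and $e_{jl}^2=-\omega_j\omega_l+O(\eta)$ for different camps. For such pairs, therefore, $B_{jl}w_{jl}=T_{jl}+O(\E)$, where
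\[
T_{jl}=\Re U\,[\omega_l(1+z_l)-\omega_j(1+z_j)]+\frac U2(\omega_lv_l-\omega_jv_j)-\frac{\bar U}2(\omega_j\bar v_l-\omega_l\bar v_j).
\]
Use this formula to define $T_{jl}$ for all pairs. Since $\av\omega=0$ and $\bar U/(2U)=\sigma-\frac12$,
\[
\frac1{nU\omega_j}\sum_lT_{jl}=-\sigma-\sigma(Qz)_j-\tfrac12(Qv)_j-(\sigma-\tfrac12)\av{\bar v}.
\]
For pairs in the same camp, the necessary correction is
\[
\frac{w_{jl}-T_{jl}}{U\omega_j}=(1-\sigma)(z_l-z_j)+\tfrac12(v_l-v_j)+(\sigma-\tfrac12)(\bar v_l-\bar v_j)+O(\eta^2).
\]
Let $L$ be multiplication by $m_c$ on $I_c+\ii I_c$, and zero on camp-constant vectors. Adding the two contributions gives
\[
\frac y{U\omega}=1-\lambda\sigma+\ii\vartheta-\lambda\mathcal D-\lambda\sigma\mathcal F+O(\E),
\]
with
\[
\mathcal D=\tfrac12Qv-\tfrac12\av{\bar v}+L\bigl[z+\tfrac12(v-\bar v)\bigr],\qquad \mathcal F=Qz+\av{\bar v}-L(z-\bar v).
\]
Note that $U(1-\lambda\sigma)=U-s$. Put $\hat U=(U-s)/|U-s|$ and write the new headings as $u^+=\hat U\omega e^{\ii\hat\vartheta}$. Then
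\[
\hat\vartheta=\vartheta-\lambda\Im\mathcal D+s\Re(\mathcal F+\lambda\mathcal D)+O(\E).
\]
This linear expression respects~\eqref{eq:split}. Using~\eqref{eq:J} on $H$, we obtain, up to $O(\E)$,
\begin{equation}\label{eq:blocks}
\hat\vartheta=\begin{cases}
(1-\lambda)\vartheta&\text{on }\R\one,\\
(1-\frac\lambda2)(\vartheta+sx)&\text{on }G,\\
\vartheta-\frac\lambda2S(\vartheta+Jx)+sS\bigl[x+\frac\lambda2(J\vartheta-x)\bigr]&\text{on }H,\\
\vartheta-\frac\lambda2\bigl[(1+2m_c)\vartheta-\xi\bigr]+s(1-\frac\lambda2)(1-2m_c)x&\text{on }I_c.
\end{cases}
\end{equation}

\emph{Step 3: The Position Update.}
Put $\hat P=\rho+\hat U=|\hat P|e^{\ii\phi}$, $\rho^+=\sqrt{\rho^2+\beta}$ and $s^+=1/\rho^+$. From $|U-s|^2=1-\beta s^2$ we get $\rho\Re\hat U=1/\lambda-1+O(s^2)$. Consequently,
\[
\frac{|\hat P|}{\rho^+}=1+O(s^4),\quad \phi=s+O(s^3),\quad \hat Ue^{-\ii\phi}=U(s^+)+O(s^3),\quad \frac{\hat U}{\hat P}=\ii s+\frac{s^2}\lambda+O(s^3).
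\]
The new positions are $p^+=o\one+\hat P\omega(1+\hat z)$, where
\[
\hat z=z+\frac{\hat U}{\hat P}\bigl(e^{\ii\hat\vartheta}-1-z\bigr)=z+\Bigl(\ii s+\frac{s^2}\lambda\Bigr)(\ii\hat\vartheta-z)+O(s\E).
\]
Apply~\eqref{eq:recenter}, and set
\[
o^+=o+\hat P\zeta,\qquad \omega^+=e^{\ii(\phi+\chi)}\omega,\qquad 1+z^+=\frac{|\hat P|}{\rho^+}(1+z').
\]
The new state then has the form~\eqref{eq:coord}, with $z^+\in Z$ and $\vartheta^+=\hat\vartheta-\chi+O(s^3)$. Moreover,
\begin{equation}\label{eq:chi}
|\zeta|+|\chi|=O(\operatorname{dist}(\hat z,Z))=O(s\eta+s^4),
\end{equation}
so using~\eqref{eq:linrec} costs only $O(s\E)$. Up to $O(\E)$ in $\vartheta^+$ and $O(s\E)$ in $z^+$, we find
\begin{equation}\label{eq:update}
\begin{aligned}
\R\one,\,G:\quad&\vartheta^+=\hat\vartheta+sx,&&x^+=(1-s^2/\lambda)x-s\hat\vartheta,\\
H:\quad&\vartheta^+=\hat\vartheta,&&x^+=x+(sJ+s^2/\lambda)(J\hat\vartheta-x),\\
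I_c:\quad&\vartheta^+=\hat\vartheta,&&x^+=(1-s^2/\lambda)x-s(\hat\vartheta-\xi),\\
&&&\xi^+=\xi-sx+s^2(\hat\vartheta-\xi)/\lambda .
\end{aligned}
\end{equation}

\emph{Step 4: Fast and Slow Variables.}
For a fixed camp, put
\[
q=\frac1{1+2m_c}\in(\tfrac12,1),\qquad \kappa=\sqrt{1-q},\qquad \gamma=\frac{2q^2+(2-\lambda)(2q-1)}\lambda .
\]
Define a linear map $\Gamma=\Gamma_{\omega,s}:Z\to\R^n$ by the second column below. Substituting $\vartheta=\Gamma z$ into~\eqref{eq:blocks} and~\eqref{eq:update} gives the other columns, up to $O(s^2|z|)$ in angles and $O(s^3|z|)$ in positions:
\[
\begin{array}{c|l|l|l}
&\Gamma z&\hat\vartheta&x^+\\\hline
\R\one&sx/\lambda&(1/\lambda-1)sx&(1-\beta s^2)x\\
G&(4/\lambda-1)sx&(4/\lambda-2)sx&(1-(5/\lambda-2)s^2)x\\
H&-Jx+2sx/\lambda&-Jx+2sx/\lambda&(1-2s^2/\lambda)x\\
I_c&q\xi+\gamma sx&q\xi+(\gamma-q)sx&(1-\mu_1s^2)x+\kappa^2s\xi
\end{array}
\]
On $I_c$ we also have $\xi^+=(1-\mu_2s^2)\xi-sx$. Here $\mu_1=\gamma-q+1/\lambda$ and $\mu_2=\kappa^2/\lambda$. In all four cases, $\vartheta^+=\Gamma z^++O(s^2|z|)$.

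The $I_c$ block is a slowly damped oscillation. Set
\[
X=x+\ii\kappa\xi,\qquad Y_c=X-\ii\,\frac{\mu_1-\mu_2}{4\kappa}\,s\bar X .
\]
Substitution gives $Y_c^+=\bigl(1-\ii\kappa s-\frac12(\mu_1+\mu_2)s^2\bigr)Y_c+O(s^3|z|)$. The multiplier has modulus $1-\alpha_cs^2+O(s^4)$, where
\[
\alpha_c=\frac{\mu_1+\mu_2-\kappa^2}2=\frac\beta2+\frac{(2q-1)(q+2-\lambda)}{2\lambda}>\frac\beta2 .
\]
The strict inequality is exactly the condition $m_c<1/2$. The other rates, $\beta$, $5/\lambda-2$ and $2/\lambda$, also exceed $\beta/2$. Write the smallest of all these rates as $\beta/2+2a$, with $a>0$.

Let $\pi x$ denote the vector of camp averages of $x$. Define
\[
\|z\|_s^2=|\pi x|^2+\sum_c|Y_c|^2,\qquad f=\vartheta-\Gamma z .
\]
The norm $\|\cdot\|_s$ does not depend on $\omega$, and it is uniformly equivalent to $|\cdot|$ for small $s$. For a general $\vartheta$, the component $f$ contributes $O(s|f|)$ to $z^+$ and $\Lambda f+O(s|f|)$ to $\vartheta^+$. By~\eqref{eq:blocks}, $\Lambda$ acts on $\R\one,G,H,I_c$ as
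\[
1-\lambda,\qquad 1-\lambda/2,\qquad I-\lambda S/2,\qquad 1-\lambda/(2q),
\]
respectively. Its norm is therefore uniformly below one on $\mathcal M$.

The map $\Gamma$ is smooth in $(\omega,s)$ and is unchanged by a common rotation of $\omega$. By~\eqref{eq:chi} and $s^+-s=O(s^3)$, replacing $(\omega,s)$ by $(\omega^+,s^+)$ changes $\Gamma z^+$ by $O(\E)$ and the norm of $z^+$ by $O(s\E)$. Thus there are $\mu\in(0,1)$ and $C_1$ such that
\begin{align}
|f^+|&\le(1-\mu)|f|+C_1\E,\label{eq:fast}\\
\|z^+\|_{s^+}&\le\bigl(1-(\beta/2+2a)s^2\bigr)\|z\|_s+C_1s(|f|+\E).\label{eq:slow}
\end{align}

\emph{Step 5: Nonlinear Contraction.}
Put $A=\rho\|z\|_s$ and $W=A+M|f|$, where $M=(2C_1+3)/\mu$. Suppose $s,W\le\varepsilon_1$, with $\varepsilon_1$ small. Then $\eta=O(sA+|f|)$, and so
\begin{equation}\label{eq:E}
\E=O\bigl(s^3+\varepsilon_1s^2A+\varepsilon_1|f|\bigr).
\end{equation}
Since $\rho^+/\rho\le1+\beta s^2/2$, inequality~\eqref{eq:slow} gives $A^+\le(1-2as^2)A+2C_1(|f|+\E)$. Add $M$ times~\eqref{eq:fast}, and fix $\varepsilon_1$ small enough to absorb the last two terms of~\eqref{eq:E}. This yields
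\begin{equation}\label{eq:W}
W^+\le(1-as^2)W-|f|+C_2s^3 .
\end{equation}

At time zero, the hypotheses and~\eqref{eq:recenter} give coordinates with $W_0=O(\varepsilon)$ and $\omega^0=\omega^\star+O(\varepsilon)$. Also $\sum_ks_k^3=O(s_0)=O(\varepsilon)$. As long as $W\le\varepsilon_1$ and $\omega\in\mathcal M$, summing~\eqref{eq:W} and using~\eqref{eq:chi} gives
\begin{equation}\label{eq:sum}
W_k+\sum_{l<k}\bigl(s_l^2W_l+|f_l|\bigr)=O(\varepsilon),\qquad \sum_{l<k}|\chi_l|=O(\varepsilon).
\end{equation}
For small $\varepsilon_0$, these bounds keep $W$ below $\varepsilon_1$ and keep $\omega$ in $\mathcal M$. By induction, they hold for all $k$.

\emph{Step 6: Asymptotics.}
Let $\nu=\min\{1/2,2a/\beta\}$, so that $(\rho^+/\rho)^\nu\le1+as^2$. By~\eqref{eq:W},
\[
\rho_k^\nu W_k\le\rho_0^\nu W_0+O\Bigl(\sum_ls_l^{3-\nu}\Bigr)=O(\varepsilon\rho_0^\nu).
\]
Together with $U=\ii+O(s)$, this proves the first assertion. Since $\phi_k=\Phi_{k+1}-\Phi_k+O(s_k^3)$, the bound~\eqref{eq:sum} shows that $e^{-\ii\Phi_k}\omega^k$ has total variation $O(\varepsilon)$. This proves the second.

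By~\eqref{eq:fast} and~\eqref{eq:E}, $|f^+|\le(1-\mu/2)|f|+O(s^2)$ if $\varepsilon_1$ was chosen small enough. Hence $f_k=O(s_k^2)$ as $k\to\infty$, and $\eta_k=o(s_k)$. The turning angles are $\arg(\hat U/U)+\hat\vartheta-\vartheta=s_k+o(s_k)$, which proves the third assertion. Finally, $o_{k+1}-o_k=o(s_k)$ by~\eqref{eq:chi}, so $o_k/\rho_k\to0$.
\end{proof}

\begin{corollary}[Every Population]\label{cor:all}
Consider the directional rule with $0<\lambda\le1$, $\epsilon_t<\sqrt7/2$ and $n\ge3$. If $R=\infty$, there is a nonempty open set of initial states for which no heading converges. For finite $R$, each of these states makes at least $(1+o(1))R/(2\pi\beta)$ revolutions, as $R\to\infty$.
\end{corollary}
\begin{proof}
For $n=4$, take $\omega^\star=(1,\ii,-1,-\ii)$. Otherwise, split the agents into three camps whose sizes $n_1,n_2,n_3$ differ by at most one. These sizes satisfy the strict triangle inequalities, so there are three distinct directions with $\av{\omega^\star}=0$. The squared distance between the first two is
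\[
2-\frac{n_3^2-n_1^2-n_2^2}{n_1n_2}\ge\frac74,
\]
with the worst case at $(2,2,3)$. The same bound holds for the other pairs, so Theorem~\ref{thm:expand} applies. For finite $R$, the trajectory is unchanged while $2\rho_k+2C\varepsilon\le R$. At the end of that period, $\Phi_k=(1+o(1))R/\beta$.
\end{proof}

\begin{remark}
The benchmark values $\lambda=0.4$ and $\epsilon_r=\epsilon_t=0.85$ of~\cite{jond} are covered when $R=\infty$, and they give $\rho_k\sim2\sqrt k$. In those benchmarks, the directional rule and the trace-matched scalar rule both align in every trial. Proposition~\ref{prop:balance} and the third assertion of Theorem~\ref{thm:expand} separate them: no symmetric scalar rule can produce this motion.
\end{remark}

\subsection{Bounded Mills at Finite Range}
An expanding ring eventually outgrows any finite range. We now use the range itself to confine a mill.

\begin{definition}[Bounded Mill]
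A \emph{bounded mill} of period $T$ is a trajectory satisfying
\[
(p^{k+T},u^{k+T})=e^{\ii\Theta}(p^k,u^k)\quad(k\ge0),\qquad e^{\ii\Theta}\ne1,
\]
on which no pairwise distance equals $R$. It is \emph{stable} if, for every $\varepsilon>0$, its initial state has a neighborhood with the following property. Each trajectory $(\tilde p,\tilde u)$ starting there has the same neighbor graphs as the mill, and there is $\varphi\in(-\varepsilon,\varepsilon)$ such that
\[
\sup_k|\tilde p^k-e^{\ii\varphi}p^k|<\varepsilon,\qquad \tilde u^k-e^{\ii\varphi}u^k\to0\ \text{ exponentially.}
\]
\end{definition}

A stable bounded mill thus gives an open set of spatially bounded trajectories on which no heading converges. For the tied and unfiltered rules, positions affect headings only through the graph, which leads to a simple test.

\begin{proposition}[Stability Test]\label{prop:test}
Consider a bounded mill of the tied or unfiltered rule. Hold its graph sequence fixed, and let $\mathcal J$ be the Jacobian of the map on heading angles over one period. If $1$ is a simple eigenvalue of $\mathcal J$ and all other eigenvalues lie in the open unit disk, then the mill is stable.
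\end{proposition}
\begin{proof}
First evolve a perturbed state using the prescribed graphs. Its angular deviations from the mill obey $\varphi^{k+1}=\Psi_k(\varphi^k)$. The maps $\Psi_k$ are $C^1$ near $\R\one$ and $T$-periodic in $k$. They fix $0$ and commute with adding constants.

By hypothesis, $0$ is exponentially stable for the induced system on $\R^n/\R\one$. Also $|\varphi^{k+1}-\varphi^k|\le C\operatorname{dist}(\varphi^k,\R\one)$. For small $\varphi^0$, it follows that $|\varphi^k-\varphi\one|\le Cr^k|\varphi^0|$ for some $r<1$ and some real $\varphi=O(|\varphi^0|)$.

Summing the position increments now gives
\[
\sup_k|\tilde p^k-e^{\ii\varphi}p^k|=O(|\tilde p^0-p^0|+|\varphi^0|).
\]
The distances on the mill are periodic and differ from $R$, so they stay a fixed amount away from $R$. For small perturbations, the prescribed graphs are therefore the true neighbor graphs.
\end{proof}

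\begin{theorem}[Bounded Mills]\label{thm:bounded}
Let $0<\lambda\le1$ and
\[
\frac{5(58-33\lambda)}{4\lambda}<R<\infty .
\]
For the directional, tied or unfiltered rule, with any thresholds, there is a population size $n$ for which~\eqref{eq:model} has a bounded mill of period two. Its neighbor graph is connected at every even step, and the block $B_{jl}$ on every edge is positive definite. For the tied and unfiltered rules, the mill is stable.
\end{theorem}

\begin{proof}
The proof has five steps. We prescribe a graph sequence, solve for the headings, and then check that the resulting positions generate those graphs.

\emph{Step 1: The Configuration.}
Take $N$ clusters of $n_0$ agents each, and put $\delta=2\pi/N$. Each cluster has a rear camp of $mn_0$ agents and a front camp of $(1-m)n_0$ agents, where $0<m\le1/5$. Agents in a camp share their position and heading. Index the camps by $c\in\mathbb Z/2N\mathbb Z$, so that the rear camp $2j$ and the front camp $2j+1$ form a cluster.

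Agents within a cluster are always neighbors. At even steps, camps $2j+1$ and $2j+2$ are also neighbors. There are no other edges. We look for a solution
\begin{equation}\label{eq:ansatz}
u_c^k=e^{\ii\delta x_c^k},\quad x_{c+2}^k=x_c^k+1,\quad x_c^{k+2}=x_c^k+\tau,\quad
p_c^k=\frac{u_c^{k+1}+u_c^{k+2}}{e^{\ii\Theta}-1},\quad \Theta=\delta\tau .
\end{equation}
The position equation in~\eqref{eq:model} then holds identically. Normalize $x_0^0=0$. There remain four heading equations,
\begin{equation}\label{eq:four}
x_c^{k+1}-x_c^k=\delta^{-1}\arg(y_c^k/u_c^k),\qquad c,k\in\{0,1\},
\end{equation}
for the four unknowns $x_1^0,x_0^1,x_1^1,\tau$. These equations depend on $n_0$ only through $m$, so we treat $m$ and $\delta$ as real parameters.

\emph{Step 2: The Limit $\delta=0$.}
Let $b^k=x_1^k-x_0^k$. As $\delta\to0$, equations~\eqref{eq:four} reduce to linear averaging. At even steps, $1+d$ equals $(1+m)n_0$ for a front camp and $(2-m)n_0$ for a rear camp. Hence
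\[
x_1^1-x_1^0=\frac{\lambda m(1-2b^0)}{1+m},\qquad x_0^1-x_0^0=-\frac{\lambda(1-m)(1-2b^0)}{2-m}.
\]
An odd step preserves $mx_0+(1-m)x_1$ and multiplies $b$ by $1-\lambda$. Define
\[
K=\frac m{1+m}+\frac{1-m}{2-m}<1,\qquad F=\frac{m(1-m)(1-2m)}{(1+m)(2-m)}>0,\qquad D=1+2(1-\lambda)K .
\]
The equations become
\[
b^1=b^0+\lambda K(1-2b^0),\qquad b^0=(1-\lambda)b^1,\qquad \tau=\lambda F(1-2b^0).
\]
The four affine equations therefore have a unique solution, and it satisfies
\begin{equation}\label{eq:sol}
b^1=\frac KD,\qquad b^0=\frac{(1-\lambda)K}D,\qquad \tau=\frac{\lambda F}D>0 .
\end{equation}
Note that $0<b^0+b^1<1$, because $\lambda K<1$.

\emph{Step 3: Continuation to Small $\delta$.}
By~\eqref{eq:ansatz}, the differences $p_1^k-p_0^k$ and $p_2^k-p_1^k$ extend smoothly to $\delta=0$. Their values there are, respectively,
\begin{equation}\label{eq:lengths}
\frac{b^0+b^1}\tau\qquad\text{and}\qquad \ell(m):=\frac{2-b^0-b^1}\tau=\frac{2+(2-3\lambda)K}{\lambda F}.
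\end{equation}
Both are positive. Near~\eqref{eq:sol}, the line-of-sight directions are thus smooth, and so are the blocks $B=I+O(\delta^2)$. It follows that~\eqref{eq:four} is smooth up to $\delta=0$.

A calculation gives $\ell(1/5)=5(58-33\lambda)/(4\lambda)<R$, whereas $\ell(m)\to\infty$ as $m\to0$. Choose $m_1\in(0,1/5)$ with $\ell(m_1)>R$. For small $\delta$, the implicit function theorem gives a solution of~\eqref{eq:four} for all $m\in[m_1,1/5]$, smooth in $(m,\delta)$. The estimates below are uniform on this interval.

\emph{Step 4: The Positions Generate the Graphs.}
Let $\ell_k=|p_2^k-p_1^k|$ be the length of the switching edge. Put $\bar x^k=(x_1^k+x_2^k)/2$ and $t_k=\bar x^{k+1}-\bar x^k$. The heading difference across this edge is
\begin{equation}\label{eq:w}
w^k=u_2^k-u_1^k=2\ii\sin\bigl(\delta(1-b^k)/2\bigr)e^{\ii\delta\bar x^k}\ne0 .
\end{equation}
Equation~\eqref{eq:ansatz} gives the exact identity
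\[
|e^{\ii\Theta}-1|^2\ell_k^2=|w^0|^2+|w^1|^2+2|w^0||w^1|\cos(\delta t_{k+1}).
\]
At $\delta=0$,
\[
t_0=\frac\lambda{2D}\Bigl(\frac m{1+m}-\frac{1-m}{2-m}\Bigr)<0,\qquad t_1=\tau-t_0>|t_0| .
\]
Hence $\ell_0<\ell_1$ for all small $\delta>0$. The edge is shorter at exactly those steps at which it is meant to be present.

As $\delta\to0$, both $\ell_0$ and $\ell_1$ tend to $\ell(m)$. By~\eqref{eq:lengths}, the distance within a cluster has a strictly smaller limit. Furthermore, $|p_c^k|=(2+O(\delta^2))/(\delta\tau)$. The arguments of $p_c^k$ increase with $c$ and advance by $\delta$ when $c$ increases by two. Nonconsecutive camps are therefore at distance at least $2/\tau-o(1)$, and $2/\tau>\ell(m)$.

Fix a large $N$. The continuous function $(\ell_0+\ell_1)/2-R$ changes sign on $[m_1,1/5]$. Thus $\ell_0<R<\ell_1$ on some open interval of values of $m$. Choose a rational $m$ in this interval, and choose $n_0$ so that $mn_0$ is an integer. The positions~\eqref{eq:ansatz} then generate exactly the prescribed graphs, and no distance equals $R$. This is a bounded mill with $n=Nn_0$ and the stated graph properties.

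\emph{Step 5: Stability.}
For the tied and unfiltered rules, consider the Jacobian of one heading update. Its row sums equal one, by rotation equivariance. Its off-diagonal entries vanish for non-neighbors. For $l\sim j$, the entry depends only on the camps of $j$ and $l$, and equals
\[
\frac\lambda{1+d_j}\bigl(1+O(\delta^2)\bigr),
\]
uniformly in $n_0$.

On vectors supported on one camp with zero sum, the Jacobian acts as a scalar $1-\lambda+O(\delta^2)$. This scalar has modulus below one for large $N$. The complementary space of camp-constant vectors is also invariant. There the Jacobian is a stochastic matrix with positive entries for neighboring camps. Its diagonal is positive for large $N$, since each camp makes up a fraction at least $m_1/2$ of its own closed neighborhood.

The graph is connected at even steps, so the product of these two stochastic matrices is primitive. The Perron--Frobenius theorem and Proposition~\ref{prop:test} complete the proof.
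\end{proof}

\begin{remark}[No Global Strict Lyapunov Functional]
A bounded mill returns arbitrarily close to its initial state. Any continuous function of $(p,u)$ that is nonincreasing along trajectories is therefore constant along the mill. For the parameters and populations of Theorem~\ref{thm:bounded}, no such function can decrease strictly whenever a heading changes. Rank-deficient blocks play no role here: at every even step, the graph is connected and all its blocks are positive definite.
\end{remark}

\subsection{Independence of the Order of Updates}\label{sec:backward}
In~\cite{vicsek}, agents move along their old headings. This delays the response of the switching edge by one step, which a longer period can accommodate.

\begin{proposition}[Backward Streaming]\label{prop:backward}
Consider the classical rule with the position update $p_j^{k+1}=p_j^k+u_j^k$. For every sufficiently large finite $R$, there is a population size for which it has a stable bounded mill of period six.
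\end{proposition}
\begin{proof}
Use the clusters of Theorem~\ref{thm:bounded}. Let the switching edges be present for $k\equiv0,1,2$ and absent for $k\equiv3,4,5\pmod6$. Start from $x_0^0=x_1^0=0$. A step without switching edges equalizes the headings within each cluster. Hence $x_c^{k+6}=x_c^k+\tau$ for some $\tau$, and all these quantities are smooth in $(m,\delta)$.

At $\delta=0$, Step~2 above gives
\[
1-2b^k=(1-2K)^k\ \ (0\le k\le3),\qquad b^4=b^5=0,\qquad \tau=F\sum_{k=0}^2(1-2K)^k>0 .
\]
Put $\Theta=\delta\tau$ and $p_c^k=(e^{\ii\Theta}-1)^{-1}\sum_{j=k}^{k+5}u_c^j$. These positions satisfy the backward update. Using~\eqref{eq:w} and $\ell_{k+1}^2-\ell_k^2=\Re\bigl[\bar w^k\bigl(2(p_2^k-p_1^k)+w^k\bigr)\bigr]$, we find
\[
\ell_{k+1}^2-\ell_k^2=\frac1{\sin(\Theta/2)}\sum_{j=k+1}^{k+5}|w^k||w^j|\sin\bigl(\delta(\bar x^j-\bar x^k)-\Theta/2\bigr).
\]
After multiplication by $\tau/(2\delta^2)$, the right side tends, as $\delta\to0$, to
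\[
\Sigma_k=\sum_{j=k+1}^{k+5}(1-b^k)(1-b^j)\bigl(\bar x^j-\bar x^k-\tau/2\bigr).
\]

Now let $m\to0$. Then $\tau\to0$, and $(b^k,\bar x^k)$ tends to $(\frac12,\frac14)$ for $k\equiv1,2,3$ and to $(0,\frac12)$ otherwise. Thus $\Sigma_k\to3/8$ for $k\equiv1,2,3$, and $\Sigma_k\to-3/8$ otherwise. In these successive limits, the values $\ell_k^2-\ell_1^2$ for $k=0,\dots,5$ are proportional to $1,0,1,2,3,2$. Consequently, there is $m_2>0$ such that
\[
\max(\ell_0,\ell_1,\ell_2)<\min(\ell_3,\ell_4,\ell_5)
\]
for small $\delta>0$, uniformly for $m$ in compact subsets of $(0,m_2]$.

At $\delta=0$, the distance within a cluster is $\sum_{k=0}^5b^k/\tau$ and the switching length is $\sum_{k=0}^5(1-b^k)/\tau$. As $m\to0$, these are asymptotic to $3/(2\tau)$ and $9/(2\tau)$. Nonconsecutive camps are at distance at least $6/\tau-o(1)$, as in Step~4. Decrease $m_2$ so that the switching length is the larger of the first two quantities on $(0,m_2]$. This length is unbounded as $m\to0$.

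For every $R$ above its value at $m_2$, the intermediate value argument of Step~4 now places $R$ strictly between $\max(\ell_0,\ell_1,\ell_2)$ and $\min(\ell_3,\ell_4,\ell_5)$, for a large $N$ and a rational $m$. Step~5 and the proof of Proposition~\ref{prop:test} apply without change.
\end{proof}

\section{Numerical Results}\label{sec:numerical}
The construction does not require a large population. For the classical rule with the update~\eqref{eq:model}, take four clusters, each with two front agents and one rear agent. The numbers below are evaluations of closed-form expressions, and no simulation is used.

At time zero, give cluster $j$ the heading $\ii^j$. A front agent of cluster $0$ sees its own cluster and the rear agent of cluster $1$. The rear agent sees its own cluster and the two front agents of cluster $3$. Their new headings are
\[
u_{\rm f}=\frac{3+\ii}{\sqrt{10}},\qquad u_{\rm r}=\frac{3-2\ii}{\sqrt{13}} .
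\]
At the next step the clusters are isolated, and cluster $0$ takes the heading
\[
e^{\ii\Theta}=\frac{2u_{\rm f}+u_{\rm r}}{|2u_{\rm f}+u_{\rm r}|},\qquad \Theta\approx0.028480 .
\]
By~\eqref{eq:ansatz}, the camp of cluster $j$ with intermediate heading $\ii^ju_*$, where $u_*\in\{u_{\rm f},u_{\rm r}\}$, has positions
\[
p^0=\ii^j\,\frac{u_*+e^{\ii\Theta}}{e^{\ii\Theta}-1},\qquad p^1=\ii^je^{\ii\Theta}\,\frac{1+u_*}{e^{\ii\Theta}-1}.
\]

\begin{table}[h]
\caption{Distances Between Camps in the Twelve-Agent Mill}
\label{tab:mill}\centering
\begin{tabular}{lrr}\hline
Pair of camps&Even steps&Odd steps\\\hline
Same cluster&30.85&30.85\\
Front camp and next rear agent&72.245&72.310\\
All other pairs&$>94$&$>94$\\\hline
\end{tabular}
\end{table}

Table~\ref{tab:mill} shows that every $R\in[72.25,72.30]$ generates the required graphs. Write $u_j=e^{\ii\theta_j}$. For $l=j$ or $l\sim j$, the heading Jacobian has the entry
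\[
\frac{\cos(\theta_l^k-\theta_j^{k+1})}{(1+d_j^k)\,|y_j^k|}.
\]
All these angles are below $72^\circ$, so the entries are positive. The product over one period is a primitive stochastic matrix, and Proposition~\ref{prop:test} shows that the mill is stable. The agents stay between $66$ and $70$ step lengths from a fixed center, and they complete a revolution about every $441$ updates.

\section{Discussion and Conclusion}\label{sec:conclusion}
Consensus and stationary polarization do not exhaust the robust behaviors of noise-free Vicsek dynamics. At infinite range, directional gating creates a stable expanding mill with as few as three agents. At suitable finite ranges and populations, degree normalization creates a bounded mill, which is stable even for the classical rule. In these parameter regimes, a convergence theorem cannot hold for all, or for almost all, initial states.

The results have several limitations. The neighborhoods obtained are small, and we do not estimate the probability of milling from a disordered start. Noise is not treated. The population in Theorem~\ref{thm:bounded} depends on the parameters. Its range condition reads $R>31.25$ for $\lambda=1$ and $R>140$ for $\lambda=0.4$, so it does not include the value $R=80$ of the benchmarks in~\cite{jond}, measured in step lengths.

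For the directional rule, the bounded mill has coincident agents, and we have not proved that it is stable. The blocks then depend on bearings, so Proposition~\ref{prop:test} does not apply. Whether that rule has a stable bounded mill at finite range remains open, as does a classification of all its asymptotic states.

\end{document}
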